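# The number of line searches in residual descent methods for nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Nonlinear Orthomin(1) method of Chronopoulos solves $F(x)=0$ by decreasing $\|F\|$ along successive lines. Its analysis assumes $(F'v,v)\ge m\|v\|^2$, $\|F'\|\le M$ and $\|F''\|\le B$. We ask how many line segments are needed to halve the residual under these assumptions, when the directions are chosen in the best possible way. Let $\kappa=M/m$ and $h=B\|F(x_0)\|/m^2$, and let the residual along the path exceed its earlier values by at most a factor $1+\eta$, where $0\le\eta\le1$. If $h\le\kappa^2$ or $\eta\ge1/\kappa$, the worst-case number is proved to have the exact order

$$1+\min\{\kappa,\ h^{2/3},\ (\kappa/\eta)^{1/2},\ h^{1/2}\eta^{-1/4}\}.$$

The first threshold is sharp when $\eta=0$, and the second is sharp when $h$ is unrestricted. For $\eta=0$ and $h\le\kappa^2$ the order is attained by the better of a two-step CG-like method and a regularized Newton method. For $\eta=0$ and unrestricted $h$, the best reduction factor per segment is exactly $\max\{0,1-2m^2/M^2\}$. All the examples have two unknowns.

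*Keywords:* Nonlinear algebraic systems, Orthomin, line search, strongly monotone operators, lower bounds.

## 1. Introduction

Many iterative methods for a nonlinear system

$$F(x)=0 \tag{1.1}$$

are made globally convergent by a line search on the residual norm. A direction is chosen, and the iterate moves along it while $\|F\|$ decreases. Daniel [7] analyzed a conjugate gradient method with line searches for symmetric positive definite Jacobians. Chronopoulos [5] treated nonsymmetric definite Jacobians by extending the linear Orthomin(1) method [8]. Versions with more stored directions are studied in [4,9,19].

The estimates of [5] depend on the Jacobian condition bound $\kappa=M/m$ and on the scaled Hessian bound $h=B\|F(x_0)\|/m^2$. They show that $O(\kappa^2(\kappa^2+h))$ line searches halve the residual, and that $O(\kappa^2)$ suffice near the solution. We study how far such estimates can be improved by *any* choice of directions, even one made with complete knowledge of $F$.

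Most complexity results for (1.1) count evaluations of $F$ and $F'$ and do not constrain the residual between iterates. For strongly monotone operators, the methods of Korpelevich [13] and Tseng [18] halve the error in $O(\kappa)$ steps. The Newton proximal extragradient method [15] has complexity exponent $2/3$, and faster second-order methods are given in [11,22]. For Jacobians that are only uniformly nondegenerate, the global phase of Gauss–Newton-type methods takes order $h$ linearizations [20].

Counting the segments of a descent path is a different, geometric problem. The closest earlier result known to us is due to Jarre [10]. He showed that a piecewise linear descent path for Nesterov's Chebyshev–Rosenbrock function needs a number of segments exponential in the dimension. Segment counts are also used for interior point methods [1]. We take this point of view, and the idea of a winding valley, from that work. A definite Jacobian limits how much a valley can wind, and the problem is to find this limit.

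We allow the residual to overshoot its earlier values by a factor $1+\eta\le2$. We prove that the worst-case number of segments needed to halve it is at least a constant times $1+\Phi$, where

$$\Phi=\min\{\kappa,\ h^{2/3},\ (\kappa/\eta)^{1/2},\ h^{1/2}\eta^{-1/4}\}. \tag{1.2}$$

Throughout, terms with $\eta$ in a denominator are omitted when $\eta=0$. We prove a matching upper bound, in every Hilbert space, if $h\le\kappa^2$ or $\eta\ge1/\kappa$. One ingredient is a descent method with the direction recurrence of Orthomin(1) but different scalars. It needs $O((\kappa^2+h)^{1/2})$ line searches for all $\kappa$ and $h$.

Section 2 recalls Nonlinear Orthomin(1) and defines the paths. Sections 3 and 4 contain the lower and upper bounds. Section 5 shows that the threshold $h=\kappa^2$ is sharp for $\eta=0$, and that $\eta=1/\kappa$ is sharp for unrestricted $h$. Section 6 finds the exact optimal factor for $\eta=0$ and unrestricted $h$. Section 7 states what remains open.

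## 2. Nonlinear Orthomin(1) and descent paths

In this section, we fix the class of operators and the class of methods. Let $F$ be a twice continuously differentiable map of a real Hilbert space into itself. As in [5], assume that for all $x$ and $v$

$$(F'(x)v,v)\ge m\|v\|^2,\qquad \|F'(x)\|\le M,\qquad \|F''(x)\|\le B, \tag{2.1}$$

where $m,M,B>0$. It is standard that $F$ is then a bijection. We write $r_n=-F(x_n)$.

Nonlinear Orthomin(1) starts with $p_0=r_0$ and sets

$$x_{n+1}=x_n+c_np_n,\qquad p_{n+1}=r_{n+1}+b_np_n. \tag{2.2}$$

Here $b_n$ makes $F'(x_{n+1})p_{n+1}$ orthogonal to $F'(x_{n+1})p_n$. The steplength $c_n$ is the smallest positive minimizer of $\|F(x_n+cp_n)\|$. Following the existence proof in [5], we read this as the first local minimizer, which is essentially Curry's rule [6]. For $m=1$, the proof of [5, Theorem 3.4] gives

$$\|r_{n+1}\|^2\le\Big[1-\frac1{\kappa^2(\kappa^2+h)}\Big]\|r_n\|^2. \tag{2.3}$$

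**Definition 2.1.** Let $0\le\eta\le1$. A continuous piecewise linear path $x(t)$ is an *$\eta$-descent path* if

$$\|F(x(t))\|\le(1+\eta)\|F(x(s))\|\qquad\text{for all } s\le t.$$

A $0$-descent path with one segment is a *descent step*.

For $\kappa\ge1$ and $h>0$, let $N(\kappa,h,\eta)$ be the least $n$ with the following property. Whenever (2.1) holds with $M/m\le\kappa$ and $B\|F(x_0)\|/m^2\le h$, some $\eta$-descent path with at most $n$ segments leads from $x_0$ to a point where $\|F\|\le\frac12\|F(x_0)\|$. We put $N(\kappa,\infty,\eta)=\sup_hN(\kappa,h,\eta)$.

Any method that never passes the first local minimizer along a descent direction generates a $0$-descent path. Lower bounds for $N$ therefore apply equally to Orthomin, Newton, Gauss–Newton and secant directions. They do not apply to searches that may jump over arbitrarily large values of $\|F\|$. With such searches, the line through the solution would finish in one step.

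The substitution of $\alpha F(\beta x)$ for $F(x)$, with $\alpha,\beta>0$, preserves $\kappa$ and $h$. We may thus use the normalization

$$m=1,\qquad \|F(x_0)\|=1,\qquad M=\kappa,\qquad B=h. \tag{2.4}$$

**Remark 2.2.** Let $F(x)\ne0$. For each $\lambda\ge0$ the equation $x_\lambda+\lambda F(x_\lambda)=x$ has a unique solution, called the resolvent point. It is continuous in $\lambda$ by the implicit function theorem, and $F(x_\lambda)\ne0$. The inequality $(F(x)-F(x_\lambda),x-x_\lambda)\ge m\|x-x_\lambda\|^2$ gives

$$\|F(x_\lambda)\|\le\|F(x)\|/(1+\lambda m).$$

## 3. The lower bound

In this section, we construct a planar operator for which every $\eta$-descent path that halves the residual has many segments. Points of the plane are written $(\xi,\zeta)$, and $F=(u,v)$.

For a continuous function $v$ on a segment, let $\operatorname{osc}v=\max v-\min v$. By considering separately whether or not $v$ changes sign, one obtains

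$$(\operatorname{osc}v)^2\le2\max|v|\operatorname{osc}v\le4\operatorname{osc}(v^2). \tag{3.1}$$

Also, for any three values $v_1,v_2,v_3$ of $v$,

$$|v_1-2v_2+v_3|=4A\quad\Longrightarrow\quad\operatorname{osc}v\ge2A\ \text{ and }\ \max_i|v_i|\ge A. \tag{3.2}$$

A path may take long steps down the side of a valley. The next lemma shows that it must pay for them with earlier short steps.

**Lemma 3.1.** *Let $F=(u,v)$ be continuous, let $F(x_0)=(1,0)$, and let $|u-a\xi|\le aL$ everywhere, where $a,L>0$. Put $E=3\eta+12aL$. Consider an $\eta$-descent path from $x_0$ to a point where $\|F\|\le\frac12$. Call a straight piece of it a block if $\xi$ changes on it by $\pm L$. If $\operatorname{osc}(v^2)\ge3E$ on every block, then the path has at least $1/(8aL)$ segments.*

**Proof.** On the path we have $\|F\|\le1+\eta\le2$. Hence, for $s\le t$,

$$\|F(x(t))\|^2-\|F(x(s))\|^2\le\|F(x(t))\|^2\big(1-(1+\eta)^{-2}\big)\le3\eta. \tag{3.3}$$

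Take a straight piece on which $\xi$ changes by at most $L$. There $u$ varies by at most $3aL$, and $u^2$ by at most $12aL$. By (3.3), $v^2$ cannot rise by more than $E$ from one point of the piece to a later one.

In particular, the values of $v^2$ on a block lie between $v_{\rm end}^2-E$ and $v_{\rm start}^2+E$. The hypothesis then gives $v_{\rm end}^2\le v_{\rm start}^2-E$.

Cut each of the $n$ segments into blocks and one remainder on which $\xi$ changes by less than $L$. Let $k$ be the total number of blocks. Since $v(x_0)=0$, the final value of $v^2$ is at most $(n-k)E$, and so $k\le n$. Thus $\xi$ changes by at most $2nL$ in all, and $u$ by at most $2a(n+1)L\le4anL$. But $u$ decreases by at least $\frac12$. □

**Theorem 3.2.** *There is an absolute constant $C_1>0$ such that $N(\kappa,h,\eta)\ge C_1(1+\Phi)$ for all $\kappa\ge1$, $h>0$ and $0\le\eta\le1$.*

**Proof.** Since $N\ge1$ and $\Phi\le\kappa$, we may assume that $\kappa\ge4$. Put $\ell=2500/\Phi$ and $A=(9\eta+216\ell)^{1/2}$, and define

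$$u=2\xi,\qquad v=\tfrac12\kappa\zeta+A\cos(\pi\xi/\ell). \tag{3.4}$$

Firstly, we verify (2.1). By (1.2) we have $\Phi\le\kappa$, $\eta\Phi^2\le\kappa$, $\Phi^3\le h^2$ and $\eta\Phi^4\le h^2$. Therefore

$$\frac{\pi^2A^2}{\ell^2}\le\pi^2\Big(\frac9{2500^2}+\frac{216}{2500}\Big)\kappa\le\kappa,\qquad
\frac{\pi^4A^2}{\ell^4}\le\pi^4\Big(\frac9{2500^4}+\frac{216}{2500^3}\Big)h^2\le h^2.$$

The second inequality says that $\|F''\|\le h$. The Jacobian is triangular, with diagonal entries $2$ and $\kappa/2$ and an off-diagonal entry of modulus at most $\sqrt\kappa$. Its norm is at most $\kappa/2+\sqrt\kappa\le\kappa$. Its symmetric part is at least $I$, because $(2-1)(\kappa/2-1)\ge\kappa/4$.

Secondly, we apply Lemma 3.1 with $x_0=F^{-1}(1,0)$, $a=2$ and $L=3\ell$. Then $3E=A^2$. Every block contains three points whose abscissas are consecutive multiples of $\ell$. Since $\zeta$ is an affine function of $\xi$ on the block, the second difference of $v$ at these points is $\pm4A$. By (3.1) and (3.2), $\operatorname{osc}(v^2)\ge A^2$. Hence $N\ge1/(48\ell)=\Phi/120000$. □

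## 4. Methods which attain the lower bound

In this section, we give an upper bound for each term of (1.2). The first method has the form (2.2), with $b_n$ alternately $-1$ and $0$. Its directions are those of Tseng's method [18]. Its steplengths make both substeps descent steps, and they require no knowledge of $m$, $M$ or $B$.

**Algorithm 4.1.** Two-step CG-like method.

(0) Choose $x_0$.

**For** $n=0,2,4,\dots$ **Until** Convergence **Do**

(1) $p_n=r_n$;

(2) let $c_n$ be the smallest $c>0$ at which $\frac{d}{dc}\|F(x_n+cp_n)-\frac12F(x_n)\|^2=0$;

(3) $x_{n+1}=x_n+c_np_n$, $\ p_{n+1}=r_{n+1}-p_n$;

(4) let $c_{n+1}$ be the smallest $c\ge0$ at which $\frac d{dc}\|F(x_{n+1}+cp_{n+1})\|^2\ge0$;

(5) $x_{n+2}=x_{n+1}+c_{n+1}p_{n+1}$;

**EndFor.**

The steplengths exist because $\|F\|$ tends to infinity along every ray and the derivative in step (2) is negative at $c=0$.

**Proposition 4.2.** *Under (2.1), all steps of Algorithm 4.1 are descent steps. For even $n$, with $h_n=B\|r_n\|/m^2$,*

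$$\|r_{n+2}\|^2\le\Big[1-\max\Big\{\frac1{24\sqrt{\kappa^2+h_n}},\ \frac1{4\kappa^2}\Big\}\Big]\|r_n\|^2. \tag{4.1}$$

*If the Jacobian is symmetric, then also $\|r_{n+1}\|^2\le[1-1/(4\kappa)]\|r_n\|^2$.*

**Proof.** Let $n=0$ and assume (2.4). On the first segment $(F+\frac12r_0,F'r_0)\le0$, so $(F,F'r_0)<0$. Thus the first step is a descent step. The second is one by definition.

Put $\delta=1-\|r_1\|^2$ and $e=r_0-r_1=-p_1$. Step (2) gives $\|r_1-\frac12r_0\|\le\frac12$, that is, $\|r_1\|^2\le(r_0,r_1)$. Hence $\|e\|^2\le\delta$.

Let $J=F'(x_1)$, $a=(Jr_0,r_0)\ge1$ and $b=(Je,e)\le\kappa\delta$. The equation in step (2) reads

$$(e,Jr_0)=a/2. \tag{4.2}$$

This gives $\delta\ge\|e\|^2\ge1/(4\kappa^2)$. If $J$ is symmetric, the Schwarz inequality gives $a^2/4\le ab$, and so $\delta\ge1/(4\kappa)$.

It remains to prove the first bound in (4.1), and for this we may assume $\delta\le1/(24\kappa)$. Expanding $(J(r_0-4e),r_0-4e)\ge0$ and using (4.2), we get $(r_0,Je)\le4b-a/4$. Therefore

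$$(r_1,Jp_1)=b-(r_0,Je)\ge\tfrac14a-3b\ge\tfrac18.$$

The function $f(c)=\frac12\|F(x_1+cp_1)\|^2$ thus has $f'(0)\le-\frac18$. On $[0,c_1]$ we have $\|F\|\le1$, so $f''\le\Lambda:=(\kappa^2+h)\delta$. It follows that $c_1\ge1/(8\Lambda)$ and $f(0)-f(c_1)\ge1/(128\Lambda)$. Consequently

$$1-\|r_2\|^2\ge\delta+\frac1{64(\kappa^2+h)\delta}\ge\frac1{4\sqrt{\kappa^2+h}}.\qquad\square$$

We next consider a regularized Newton step. Shifts that depend on the residual are used in [17], with an additional projection, and in [14] for convex minimization. The shift needed here is proportional to $\|F\|^{2/3}$.

**Proposition 4.3.** *Assume (2.1) and $r_0\ne0$. Let $h=B\|r_0\|/m^2$ and $\mu=mh^{2/3}$, and let $(F'(x_0)+\mu I)p=r_0$. Then the step from $x_0$ to $x_1=x_0+\frac12p$ is a descent step, and*

$$\|r_1\|^2\le\Big[1-\frac3{12+4h^{2/3}}\Big]\|r_0\|^2.$$

**Proof.** Assume (2.4). Put $v=F'(x_0)p$ and $\beta=h\|p\|^2$. Since $\|p\|\le1/\mu$ and $h^2=\mu^3$, we have $\beta^2\le\mu\|p\|^2$. Taylor's formula gives

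$$F(x_0+tp)=-\mu p-(1-t)v+e(t),\qquad\|e(t)\|\le\tfrac12t^2\beta,\quad\|e'(t)\|\le t\beta.$$

For $0\le t\le\frac12$ it follows that

$$\begin{aligned}-\frac12\frac d{dt}\|F(x_0+tp)\|^2&=\mu\,(p,F'(x_0+tp)p)+((1-t)v-e,\ v+e')\\&\ge\mu\|p\|^2+\tfrac12\|v\|^2-\tfrac38\beta\|v\|-\tfrac1{16}\beta^2\\&\ge\tfrac34\mu\|p\|^2+\tfrac14\|v\|^2=:Q.\end{aligned}$$

In the last line we used $\frac38\beta\|v\|\le\frac14\|v\|^2+\frac9{64}\beta^2$. Integration gives $1-\|r_1\|^2\ge Q$. Finally, $1\le(\mu\|p\|+\|v\|)^2\le(\frac43\mu+4)Q$ by the Schwarz inequality. □

For $\eta>0$ we need to know that a monotone operator is almost affine on a segment along which it is barely monotone. The following lemma is a counterpart of Zarantonello's inequality for nonexpansive maps [21].

**Lemma 4.4.** *Under (2.1), for $0\le t\le1$,*

$$\|F((1-t)x+ty)-(1-t)F(x)-tF(y)\|^2\le M\,(F(y)-F(x),y-x).$$

**Proof.** Write $\bar x=(1-t)x+ty$, $\bar F=(1-t)F(x)+tF(y)$, $e=F(\bar x)-\bar F$ and $D=(F(y)-F(x),y-x)$. For every $z$,

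$$0\le(1-t)(F(z)-F(x),z-x)+t(F(z)-F(y),z-y)=(F(z)-\bar F,z-\bar x)+t(1-t)D.$$

Take $z=\bar x-e/(2M)$. Then $\|F(z)-F(\bar x)\|\le\frac12\|e\|$, so the last inner product is at most $-\|e\|^2/(4M)$. Hence $\|e\|^2\le4Mt(1-t)D\le MD$. □

**Proposition 4.5.** *Assume (2.1) and (2.4), and let $0<\eta\le1$. Suppose that either*

*(i) $\delta=\min\{\frac14,\eta^{1/4}h^{-1/2}\}$, or*

*(ii) $\eta\ge1/\kappa$ and $\delta=\frac14(\eta/\kappa)^{1/2}$.*

*Then some segment from $x_0$ is an $\eta$-descent path on which $\|F\|^2$ has the minimum $1-\delta$, attained at the end point.*

**Proof.** In both cases $\delta\le\frac14$. By Remark 2.2 there are $\lambda>0$ and $p$ with $p=-\lambda F(x_0+p)$ and $\|F(x_0+p)\|^2=1-\delta$. For $0\le t\le1$ put

$$w(t)=F(x_0+p)-F(x_0+tp),\qquad D(t)=(w(t),p).$$

The function $D$ is nonnegative and nonincreasing, and

$$\|F(x_0+tp)\|^2=1-\delta+2D(t)/\lambda+\|w(t)\|^2. \tag{4.3}$$

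So the minimum is attained at $t=1$. At $t=0$, (4.3) gives $\|w(0)\|^2\le\delta$ and $D(0)\le\lambda\delta/2$. Since $\frac34\lambda^2\le\|p\|^2\le D(0)$, we get $\lambda\le\delta$ and

$$\|p\|^2\le D(0)\le\delta^2.$$

We show that $\|w(t)\|^2-\|w(s)\|^2\le\eta$ for $s\le t$. This suffices by (4.3), because $\|F\|^2\ge\frac34$ on the segment and $1+\frac43\eta\le(1+\eta)^2$.

In case (i), put $\beta=h\|p\|^2\le\sqrt\eta$. Taylor's formula gives $\|w+(1-t)w'\|\le\frac12(1-t)^2\beta$. Hence

$$(w,w')\le-(1-t)\|w'\|^2+\tfrac12(1-t)^2\beta\|w'\|\le\beta^2/16,$$

and the claim follows by integration.

In case (ii), we have $\delta\le\eta/4$, so $\|w(0)\|\le\frac12\sqrt\eta$. Lemma 4.4 gives

$$\|w(t)-(1-t)w(0)\|\le\sqrt\kappa\,\delta=\tfrac14\sqrt\eta.$$

Therefore $\|w(t)\|-\|w(s)\|\le\frac12\sqrt\eta$ and $\|w(t)\|+\|w(s)\|\le\frac32\sqrt\eta$. The claim follows by multiplication. □

The step in Proposition 4.5 is implicit, and we use it only to prove the existence of a path. We can now state the main result.

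**Theorem 4.6.** *There are absolute constants $C_1,C_2>0$ such that, if $h\le\kappa^2$ or $\eta\ge1/\kappa$, then*

$$C_1(1+\Phi)\le N(\kappa,h,\eta)\le C_2(1+\Phi).$$

**Proof.** The lower bound is Theorem 3.2. Each segment constructed in this section ends at its smallest residual. Hence a chain of such segments is an $\eta$-descent path, and $B\|r_n\|/m^2\le h$ at its vertices. If a step, or a pair of steps, multiplies $\|F\|^2$ by at most $1-\delta$, then $\lceil\delta^{-1}\ln4\rceil$ repetitions halve the residual.

Propositions 4.3 and 4.5(i) therefore give $N=O(1+h^{2/3})$ and $N=O(1+h^{1/2}\eta^{-1/4})$ for all parameters. If $\eta\ge1/\kappa$, the smaller of the other two terms of $\Phi$ is $(\kappa/\eta)^{1/2}$, and Proposition 4.5(ii) applies. Otherwise the smaller one is $\kappa$. In that case $h\le\kappa^2$, and Proposition 4.2 gives $N=O(\kappa)$. □

**Remark 4.7.** Suppose that the path is only required to stay in the set $\|F\|\le2\|F(x_0)\|$. The worst-case number of segments then has the exact order $1+\min\{\sqrt\kappa,\sqrt h\}$, for all $\kappa$ and $h$. The upper bound is Theorem 4.6 with $\eta=1$. For the lower bound take (3.4) with $\eta=1$, so that $A>2$. By (3.2), $\xi$ changes by less than $3\ell$ on each segment in the set, and it must change by at least $\frac14$ in all.

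For symmetric Jacobians and unrestricted $h$, no condition on $\eta$ is needed.

**Proposition 4.8.** *If Definition 2.1 is restricted to operators with symmetric Jacobians, then $N(\kappa,\infty,\eta)$ has the exact order $\min\{\kappa,(\kappa/\eta)^{1/2}\}$ for all $0\le\eta\le1$.*

**Proof.** The upper bound follows from Propositions 4.2 and 4.5(ii). For the lower bound we may assume $\kappa\ge3$. Put $k=\sqrt{\kappa/3}$ and $\phi=(\xi+k\zeta)/\ell$, and define

$$u=2\xi+\tfrac12\ell\sin\phi,\qquad v=k\big(2k\zeta+\tfrac12\ell\sin\phi\big).$$

The Jacobian is $DSD$, where $D=\operatorname{diag}(1,k)$ and $S$ is symmetric with eigenvalues $2$ and $2+\cos\phi$. So (2.1) holds with $m=1$, $M=\kappa$ and some $B$.

Use Lemma 3.1 with $a=2$ and $L=4\pi\ell$. If $k\zeta$ changes by at least $\ell$ on a block, then $\operatorname{osc}v\ge k\ell$. Otherwise $\phi$ changes by more than $3\pi$ and passes three consecutive extrema of the sine, so (3.2) again gives $\operatorname{osc}v\ge k\ell$. By (3.1), $\operatorname{osc}(v^2)\ge\kappa\ell^2/12$. This is at least $3E=9\eta+288\pi\ell$ when $\ell=C/\min\{\kappa,(\kappa/\eta)^{1/2}\}$ and $C$ is a large absolute constant. □

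## 5. Sharpness of the two thresholds

In this section, we consider $h\ge\kappa^2$ and $\eta\le1/\kappa$, where $\Phi=\kappa$. We place thin walls across the valley (3.4). Inside them the Jacobian has a large skew-symmetric part of alternating sign.

**Theorem 5.1.** *There is an absolute constant $C_3>0$ such that, for $h\ge\kappa^2$ and $0\le\eta\le1/\kappa$,*

$$N(\kappa,h,\eta)\ge C_3\,\kappa\,\Gamma_*,\qquad\Gamma_*=\min\Big\{\kappa^{1/2},\ \Big(\frac h{\kappa^2}\Big)^{1/3},\ \Big(\frac1{\eta\kappa}\Big)^{1/3},\ \Big(\frac h{\eta\kappa^{7/2}}\Big)^{1/5}\Big\}.$$

*In particular, as $\kappa\to\infty$, we have $N(\kappa,h,0)/\kappa\to\infty$ if $h/\kappa^2\to\infty$, and $N(\kappa,\infty,\eta)/\kappa\to\infty$ if $\eta\kappa\to0$.*

**Proof.** The proof has four parts.

Firstly, we define the operator. Fix a smooth function $\chi$ with compact support in $(0,1)$ such that $\chi'=\pm1$ in neighborhoods of two closed intervals $I_\pm\subset(0,1)$ of positive length. Put

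$$P(s,\phi)=\chi(s)\sin\phi+\chi(s-1)\cos\phi.$$

Call $I_\pm$ and $I_\pm+1$ the test intervals. On them $P_{ss}=0$, and $P_{s\phi}$ takes the four values $\pm\cos\phi$, $\pm\sin\phi$. Fix a smooth function $U$ that vanishes for $s\le0$, is constant for $s\ge2$, satisfies $U'\ge|P_{ss}|$ for all $\phi$, and has $U'=0$ on the test intervals.

The constants in $O(\cdot)$ below depend only on $\chi$ and $U$. We shall choose an absolute constant $K\ge1$ large, and then an absolute constant $\gamma\in(0,1]$ small. Let $\Gamma=\gamma\Gamma_*$. We may assume that $\Gamma$ exceeds any prescribed absolute constant, since otherwise the result follows from Theorem 3.2. Then $\kappa\ge\Gamma^2$ is also large. Put

$$\ell=\frac1{\Gamma\kappa},\qquad A=\frac{\ell\sqrt\kappa}\pi,\qquad g=K\Gamma\sqrt\kappa,\qquad w=\max\Big\{\frac\ell g,\eta\Big\},\qquad\epsilon=\frac{wg^2}{\ell\kappa}.$$

We have $\epsilon=\max\{K\Gamma\kappa^{-1/2},K^2\Gamma^3\kappa\eta\}\le K^2\gamma$, which is as small as we wish. Moreover,

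$$\ell/w\le g\le\epsilon\kappa,\qquad w=\frac{\epsilon\ell}{(K\Gamma)^2}\le\frac\ell2,\qquad wg=O(A/\Gamma),\qquad gA=K/\pi. \tag{5.1}$$

For each integer $j$ and $j\ell\le\xi\le(j+1)\ell$, let $s=(\xi-j\ell)/w$ and $\phi=g\zeta/\ell$, and define

$$u=2\xi+\ell\,[\,jU(2)+U(s)+P_s(s,\phi)],\qquad v=\tfrac12\kappa\zeta+A\cos(\pi\xi/\ell)-wgP_\phi(s,\phi).$$

The pieces join smoothly. The strip $j\ell\le\xi\le j\ell+2w$ is the $j$th wall.

Secondly, we verify (2.1). The Jacobian is

$$F'=\begin{pmatrix}2+(\ell/w)(U'+P_{ss})&gP_{s\phi}\\-\sqrt\kappa\sin(\pi\xi/\ell)-gP_{s\phi}&\frac12\kappa-\epsilon\kappa P_{\phi\phi}\end{pmatrix}. \tag{5.2}$$

Its diagonal entries are at least $2$ and $1+\kappa/4$, and the sum of its off-diagonal entries has modulus at most $\sqrt\kappa$. So its symmetric part is at least $I$. By (5.1), its norm is at most $\kappa/2+O(\epsilon\kappa+\sqrt\kappa)\le\kappa$.

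The second derivatives are bounded by constant multiples of $\sqrt\kappa/\ell$, $\ell/w^2$, $g/w$, $g^2/\ell$ and $wg^3/\ell^2$. The last of these is the largest, because $wg\ge\ell$ and $g\ge\sqrt\kappa$. It equals

$$\max\{K^2\Gamma^3\kappa^2,\ K^3\Gamma^5\kappa^{7/2}\eta\}\le K^3\gamma^3h.$$

Thus $\|F''\|\le h$ for small $\gamma$.

Thirdly, we prepare to apply Lemma 3.1 with $x_0=F^{-1}(1,0)$, $a=2+U(2)$ and $L=4\ell$. Since $|P_s|\le U(2)$, we have $|u-a\xi|\le2U(2)\ell\le aL$. Since $\eta\le w\le\ell$, we have $E=O(\ell)$.

Suppose that some block, of slope $d\zeta/d\xi=\tau$, has $\operatorname{osc}(v^2)<3E$. It crosses three consecutive walls completely. At their left edges $\xi=j\ell$ we have $u=a\xi$ and $v=\frac12\kappa\zeta+(-1)^jA$. Hence $\operatorname{osc}v\ge2A$ by (3.2). Comparison of the first and third edges gives $\operatorname{osc}v\ge\kappa|\tau|\ell$. By (3.1), throughout the block,

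$$\sqrt\kappa\,|v|=O(1),\qquad\kappa|\tau v|=O(1),\qquad|\tau|=O\big(\sqrt{\Gamma/\kappa}\,\big). \tag{5.3}$$

The function $\psi=v-\tau u$ also has second difference $\pm4A$ at the three edges. So $|\psi|\ge A$ at one of them. By (5.1) and (5.3), as the block crosses the corresponding wall, $\psi$ varies by

$$O\big(\kappa|\tau|w+\sqrt\kappa\,w+wg+|\tau|\ell\big)=O(A/\Gamma),$$

and $\phi$ varies by $2wg|\tau|/\ell=O(\Gamma^{-1/2})$. As $\Gamma$ is large, $|\psi|\ge A/2$ on the whole crossing. Likewise, one of $|\cos\phi|$ and $|\sin\phi|$ is at least $\frac12$ on the whole crossing.

Finally, we obtain a contradiction. When $s$ lies in a test interval, (5.2), (5.3) and $|u|\le2$ give, along the block,

$$\frac12\frac d{d\xi}\|F\|^2=-g\,\psi\,P_{s\phi}+O(1).$$

On one test interval the first term is at least $gA/4=K/(4\pi)$, and on another it is at most $-K/(4\pi)$. The $\xi$-length of each is a fixed multiple of $w$. For large $K$, in whichever direction the block is traversed, $\|F\|^2$ therefore rises by more than $3w\ge3\eta$ on one of them. This contradicts (3.3).

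Thus Lemma 3.1 applies, and it gives $N\ge\Gamma\kappa/(32a)$. □

## 6. The best factor independent of the Hessian bound

In this section, we determine exactly how much a descent step can be guaranteed to gain when only $m$ and $M$ are given. We use the following theorem of Solomon and Weiss [16]; Alon [2] gives a quantitative form.

> There is a set $Y\subset\mathbb R^2$ whose points are at mutual distance at least $1$, with the following property. For every $\rho>0$ there is an $L$ such that every segment of length $L$ passes within distance $\rho$ of $Y$.

Around each point of $Y$ we insert a logarithmic spiral map of the kind used by John [12].

**Theorem 6.1.** *Let $q=\max\{0,1-2m^2/M^2\}$.*

*(i) Under (2.1), from every $x$ there is a descent step to a point $x'$ with $\|F(x')\|\le q\|F(x)\|$.*

*(ii) If $0<\tilde q<q$, there are a planar operator $F$ satisfying (2.1) for some $B$, and a constant $C$, such that every descent step from any $x$ to any $x'$ has $\|F(x')\|\ge\tilde q\|F(x)\|-C$.*

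*Consequently, $N(\kappa,\infty,0)$ is the least $n\ge1$ with $q^n\le\frac12$.*

**Proof.** Firstly, we prove (i). Assume $F(x)\ne0$. Increasing $M$ if necessary, we may assume $\kappa\ge\sqrt2$. Put $\tau=(\kappa^2-1)^{-1/2}$. For a unit vector $d$ write

$$-F(x+td)=z(t)d+y(t),\qquad y(t)\perp d.$$

By (2.1), $z'\le-m$ and $z'^2+\|y'\|^2\le M^2$. Hence

$$\|y'\|\le|z'|/\tau,\qquad\frac12\frac d{dt}\|F(x+td)\|^2\le|z'|\big(\|y\|/\tau-z\big). \tag{6.1}$$

So the residual does not increase as long as $\|y\|\le\tau z$.

If $\kappa=\sqrt2$, then $\tau=1$. Let $d$ point to the solution, where $y$ and $z$ vanish. Integrating the first inequality in (6.1) gives $\|y\|\le z$ on the whole segment. Thus the solution is reached in one descent step.

Now let $\kappa>\sqrt2$. For $\lambda\ge0$ take $d=-F(x_\lambda)/\|F(x_\lambda)\|$, with $x_\lambda$ as in Remark 2.2. Then $x_\lambda=x+t_*d$, where $t_*=\lambda\|F(x_\lambda)\|$, and we have $y(t_*)=0$ and $z(t_*)>0$. The function

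$$\Delta(\lambda)=\min_{0\le t\le t_*}\big(\tau z(t)-\|y(t)\|\big)$$

is continuous, and $\Delta(0)>0$. If it is always positive, every $x_\lambda$ is reached by a descent step, and we take $\lambda$ large.

Otherwise choose $\lambda$ with $\Delta(\lambda)=0$, and let $t_0\le t_*$ attain the minimum. Let $t_1$ be the first $t>t_*$ with $\|y\|=\tau z$. It exists since $z\to-\infty$. The step to $x'=x+t_1d$ is a descent step, and (6.1) gives

$$\tau z(t_0)\le\frac{z(t_0)-z(t_*)}\tau,\qquad\tau z(t_1)\le\frac{z(t_*)-z(t_1)}\tau.$$

At both $t_0$ and $t_1$ the residual norm is $(1+\tau^2)^{1/2}z$. Therefore

$$\|F(x')\|\le\frac{1-\tau^2}{1+\tau^2}\,\|F(x+t_0d)\|\le q\|F(x)\|.$$

Secondly, we construct the operator for (ii). Identify the plane with $\mathbb C$. Write $\tilde q=1-2\sigma^2$, where $\sigma>1/\kappa$, and put $\theta_0=\arccos\sigma$. Choose $\epsilon>0$ with $1+\epsilon\le\kappa(\sigma-\epsilon)$. For small $\rho$ there is a smooth function $\theta:\mathbb R\to[-\theta_0,\theta_0]$ with $|\theta'|\le\epsilon$ such that

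$$\theta(t)=-\theta_0\quad(t\le\ln2\rho),\qquad\theta(t)=\theta_0\quad(t\ge-\ln3).$$

Define

$$F(x)=e^{i\theta_0}y+e^{i\theta(\ln|x-y|)}(x-y)\qquad\text{if }0<|x-y|<\tfrac12,\ y\in Y,$$

and $F(x)=e^{i\theta_0}x$ elsewhere. This map is smooth, $F''$ is bounded, and $|F(x)-e^{i\theta_0}x|\le1$.

The Jacobian differs by at most $\epsilon$ in norm from a rotation through an angle in $[-\theta_0,\theta_0]$. So the first two bounds in (2.1) hold with the constants $\sigma-\epsilon$ and $1+\epsilon$. A positive multiple of $F$ then satisfies them with the given $m$ and $M$, and it has the same descent steps. Within distance $\rho$ of $Y$, the Jacobian is multiplication by $e^{-i\theta_0}$.

Thirdly, we estimate a descent step from $x$ to $x'$. Let $L$ correspond to $\rho$ in the quoted theorem. We claim that

$$|x'|\ge\tilde q|x|-L-1. \tag{6.2}$$

This is clear if $|x'-x|\le L$. Otherwise let $d$ be the unit direction of the step. The segment contains a point $\hat x$ with $|\hat x-x|\le L$ and $F'(\hat x)=e^{-i\theta_0}$. Descent at $\hat x$ gives $(F(\hat x),e^{-i\theta_0}d)\le0$, and hence $(e^{2i\theta_0}\hat x,d)\le1$.

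Write $\hat x=(-a+ib)d$ with $a,b$ real. Since $\cos2\theta_0=-\tilde q$, we obtain

$$\tilde qa\le1+(1-\tilde q^2)^{1/2}|b|.$$

If $a\le0$, then $|x'|\ge|\hat x|$. If $a>0$, the last display and the triangle inequality give $\tilde q|\hat x|\le1+|b|$. Here $|b|$ is the distance from the origin to the line, so $|b|\le|x'|$. In both cases (6.2) follows. Since $|F(x)|$ and $|x|$ differ by at most $1$, this proves (ii).

Finally, (ii) gives $\|r_n\|\ge\tilde q^{\,n}\|r_0\|-nC$ after any $n$ descent steps. If $q^n>\frac12$, take $\tilde q$ close to $q$ and then $\|r_0\|$ large. Then $n$ steps cannot halve the residual. Together with (i), this proves the last assertion. □

## 7. Conclusions and future work

We have measured how far the estimates of [5] can be improved while the residual remains controlled along the search lines. For $\eta=0$, the worst-case number of line searches needed to halve the residual is as follows.

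| Range of $h$ | Optimal number | Attained by |
|---|---|---|
| $h\le\kappa^{3/2}$ | order $1+h^{2/3}$ | Proposition 4.3 |
| $\kappa^{3/2}\le h\le\kappa^2$ | order $\kappa$ | Algorithm 4.1 |
| unrestricted | $(\frac12\ln2+o(1))\,\kappa^2$ as $\kappa\to\infty$ | Theorem 6.1(i); in order, Algorithm 4.1 |

The global estimate (2.3) can thus be improved by a large power. At $h=\kappa^2$ it gives order $\kappa^4$, whereas the optimal order is $\kappa$.

In contrast, the asymptotic factor $(1-m^2/M^2)^{1/2}$ of [5, Section 4] is close to the limit for any guarantee that holds for all $h$. No choice of descent directions gives a factor below $1-2m^2/M^2$. For large $\kappa$ this saves only a factor of four in the number of steps. Allowing the residual to overshoot by the factor $1+1/\kappa$ reduces the order from $\kappa^2$ to $\kappa$. Allowing it to double reduces the order to $\sqrt\kappa$.

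We have not determined the order of $N$ throughout the region $h>\kappa^2$, $\eta<1/\kappa$. For $\eta=0$ and $h\ge\kappa^2$, Theorem 5.1 and Proposition 4.2 place it between constant multiples of $\min\{(\kappa h)^{1/3},\kappa^{3/2}\}$ and $\min\{h^{1/2},\kappa^2\}$. It also remains to count the evaluations of $F$ needed to find optimal paths, and to compare Algorithm 4.1, with inexact line searches, against damped Newton methods [3] in practice.
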